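# Minimax biproportional apportionment in deterministic, strongly polynomial, almost-linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Serafini and Simeone showed that a biproportional apportionment with the least maximum absolute error can be found by $O(m)$ maximum flow computations, where $m$ is the number of region-party pairs with votes. For the relative error they gave a weakly polynomial method. We solve both problems deterministically with $m^{1+o(1)}$ unit-cost operations, whatever the house size and the target quotas (which must be positive for the relative error to be defined). The same bound holds for weighted $\ell_\infty$ projection onto any flow polytope, with arbitrary positive weights. When demands and bounds are integers, it also holds for projection onto the integral flows. The result concerns the maximum error, not its lexicographic refinement.

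**Key words:** biproportional apportionment, parametric maximum flow, min-max optimization, strongly polynomial algorithms.

## 1 Introduction

A biproportional apportionment distributes the seats of a house among parties and regions when the total of each party and of each region is prescribed. Balinski and Demange [1] treated the problem axiomatically. Another approach starts from fractional target quotas and looks for a nearby integral matrix, as in the controlled rounding of Cox and Ernst [6].

Serafini and Simeone [17] proposed to minimize the largest deviation from the quotas. Their main result is a strongly polynomial algorithm for the absolute error, which extends to $\ell_\infty$ projection onto a flow polytope. It uses Newton's method, as analyzed by Radzik [16], and solves $O(m)$ maximum flow problems on a network with $m$ arcs. Their bound for the relative error depends on the magnitude of the data.

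Maximum flows can now be computed in almost-linear time [2, 4], and in near-linear expected time [19]. These bounds also depend on the size of the numbers, as does a bisection on the error. We remove this dependence. Our method has three properties:

- it takes $m^{1+o(1)}$ operations in all, which is optimal up to the factor $m^{o(1)}$;
- it covers absolute, relative and arbitrarily weighted errors, on any network;
- it is deterministic.

The idea is to keep one positive auxiliary flow through all the scales of the data, controlled by a logarithmic barrier. An arc is contracted when its auxiliary flow becomes large. At each scale we pay only for the nodes whose demand matters at that scale, and the decrease of the barrier pays for the rest. Weights of very different sizes are searched with $O(\log m)$ further auxiliary flows, none of which ever has to undo a contraction.

Several ingredients are borrowed. Contracting arcs of large flow is a classical device, see Orlin [14]. Barrier descent along minimum ratio cycles, with lazy updates, is due to Chen et al. [4]. It was combined with contraction in [3] to maintain strong components. The dynamic data structures come from [3, 12]. What we add is the treatment of the parameter and of the weights, and the accounting across scales.

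Sec. 2 states the result and Sec. 3 gives the parametric model. Sec. 4 describes the auxiliary flows, and Sec. 5 proves three bounds on them. The algorithms are in Sec. 6, and Sec. 7 compares them with earlier ones.

## 2 Apportionments and error measures

Let $r_i$ be the seats of region $i$, $p_j$ the seats of party $j$, and $Z$ the set of pairs without votes. An *apportionment* is a nonnegative integral matrix $x$ with row sums $r_i$ and column sums $p_j$ that vanishes on $Z$. Given quotas $q_{ij}$, the *absolute error* of a pair outside $Z$ is $|x_{ij}-q_{ij}|$. For positive quotas its *relative error* is $|x_{ij}-q_{ij}|/q_{ij}$. In [17] a shortfall is not counted in the relative error when $q_{ij}<1$.

All these measures fit the following *projection problem*. We are given a network with $m$ arcs and no isolated nodes, node demands, finite bounds $l_e\le x_e\le u_e$, targets $q_e$, and weights $w_e^+,w_e^-\in(0,\infty]$. We look for a feasible flow minimizing

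$$\max_e\ \max\Big\{\frac{x_e-q_e}{w_e^+},\ \frac{q_e-x_e}{w_e^-}\Big\}.\tag{1}$$

An *operation* is an arithmetic operation, a comparison, a rounding to an integer, or an operation on words of $O(\log m)$ bits.

**Theorem 1.** *A deterministic algorithm solves the projection problem, or finds it infeasible, in $m^{1+o(1)}$ operations. If demands and bounds are integers, the same holds for the minimization of (1) over integral flows. For rational data all intermediate numbers have polynomial size.*

In particular, an apportionment with the least maximum absolute or relative error is found within this bound, where $m$ is the number of pairs outside $Z$.

## 3 Minimizing the maximum error

The requirement that (1) be at most $\lambda\ge0$ leaves each arc with at most four constraints. Each has the form $x_e\ge\alpha-\lambda w$ or $x_e\le\alpha+\lambda w$, with $w\ge0$. Replace the arc by a path with one arc per constraint, reversed for an upper bound, and take the slacks as variables. We obtain a network $(V,E)$ with $O(m)$ arcs and the problem

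$$\lambda^*=\min\{\lambda\ge0:\ Az=\beta(\lambda)\text{ for some }z\ge0\},\qquad \beta(\lambda)=b+\lambda d,\quad d=Aw.\tag{2}$$

Here $Az$ is the vector of net inflows, $w\ge0$, and $b$ sums to zero. From now on $m=|E|$.

A set $S\subseteq V$ is *closed* if no arc leaves it. Its *weight* $w(S)=d(S)$ is the total weight of the arcs entering it. Its *violation* at $\lambda$ is $-\beta(\lambda)(S)$, which is nonincreasing in $\lambda$. By the max-flow min-cut theorem, if no violation exceeds $v\ge0$, then

$$\|Az-\beta(\lambda)\|_1\le2v\quad\text{for some }z\ge0.\tag{3}$$

If $0<\lambda^*<\infty$, there is therefore a closed set $S^*$ of weight $W^*>0$ with

$$\beta(\lambda)(S^*)=(\lambda-\lambda^*)\,W^*\qquad\text{for all }\lambda.\tag{4}$$

We fix one such set for the analysis.

**Theorem 2.** *For arbitrary real $b$ and $w\ge0$, problem (2) can be solved deterministically in $m^{1+o(1)}$ operations. The output is $\lambda^*$ and a corresponding $z$, or the statement that no $\lambda$ is feasible.*

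Components can be treated separately, arcs can be subdivided, and a node can be replaced by a directed cycle of weight zero. So we assume that the network is simple and connected, with degrees at most three and at most $m$ nodes, and that $m$ is large.

## 4 Auxiliary flows

– **Known tools.** Give the arcs positive lengths $\ell_a$ with polynomially bounded ratios. For a demand $g$ of sum zero let

$$\rho(g)=\min\Big\{\sum_a\ell_a|F_a|:\ AF=g\Big\}.$$

A *forest over the network* consists of copies of nodes, copies of arcs, and links of length zero between copies of the same node. Each node and arc has at most $\gamma$ copies. For some $\gamma=m^{o(1)}$ the following deterministic results hold. The first three are data structures with initial time $m\gamma$ and amortized time $\gamma$ per update, including all changes to their forests. Distances ignore directions.

- (T1) [3, Sec. 3] Given also arc gradients $c_a$, one can maintain a forest over the network and a closed walk made of at most $\gamma$ arcs and forest paths. The ratio of gradient to length of the walk is at most $\gamma^{-1}\min c^Tz/\sum\ell_a|z_a|$, the minimum being over nonzero circulations.
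- (T2) [3, Secs. 4.1 and 6] Given a radius $D$, one can maintain a forest over the network with some nodes marked. For every node $v$, some tree contains marked copies of all nodes within distance $D$ of $v$. Marked nodes of one tree are within forest distance $\gamma D$.
- (T3) [12, Theorem 1.1] For a changing set of $k$ terminals, one can maintain a graph of size $(k+1)\gamma$ whose terminal distances are between 1 and $\gamma$ times the true ones.
- (T4) [2] A minimum cost flow problem with $k\le m^{O(1)}$ arcs and integer data of magnitude $m^{O(1)}$ can be solved in time $km^{o(1)}$.

Suppose that $g$ has $k$ nonzero entries, all polynomially bounded integer multiples of a common unit. We *route* $g$ as follows. Find a cheapest flow in the graph of (T3), with rounded lengths, by (T4). Decompose it into source-sink pairs with dynamic trees [18]. Send each pair along the shortest forest path offered by (T2), where $D$ ranges over the powers of two.

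This takes amortized time $(k+1)m^{o(1)}$. The *cost* of the result is the sum of amounts times path lengths. After enlarging $\gamma$, the cost is at most $\gamma\rho(g)$, and the optimal value in (T3) lies between $\rho(g)$ and $\gamma\rho(g)$.

Take $\gamma\ge\log m$ and put $\Lambda=\lceil\sqrt{\log m/\log\gamma}\,\rceil$ and $r=\lceil m^{1/\Lambda}\rceil$. Then $r$ and $\gamma^\Lambda$ are $m^{o(1)}$. Lemma 4 will fix a number $\kappa=\gamma^{-O(\Lambda)}/r$. We put

$$K=4\gamma/\kappa,\qquad \eta=K^{-2},\qquad U=m^9.$$

– **Workspaces.** In a *workspace* each arc is either *merged* or *live*. A live arc has a value $x_a>0$ and a stored approximation $\tilde x_a=(1\pm\eta)x_a$. Initially all arcs are live and $x_a=1$. The vector $x$ need not meet any demand.

An arc is merged when $\tilde x_a\ge U$. The algorithms will also merge some arcs because of their weight. The components formed by merged arcs are the *clusters*. The *imbalance* of a demand is $\|g\|=\sum_C|g(C)|$, summed over the clusters. Merging never increases it.

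A live arc has length $\ell_a=1/\tilde x_a$ and gradient $-\ell_a$. A merged arc has length $m^{-40}$ and gradient zero. A *step* adds to $x$, on the live arcs, a vector $z$ with $\sum\ell_a|z_a|\le\eta$. To *center* the workspace we repeatedly perform any due merges and then take the first applicable step among the following.

- *Floor.* If some $\tilde x_a<1/2$, add $\eta\tilde x_a$ to $x_a$.
- *Pump.* This step is used only when a number $\theta>0$ has been specified. Let $D=\sum_{\rm live}w_a\ell_a$. If $D>(1+\kappa)\theta$, add $\eta w/D$. If $D<(1-\kappa)\theta$, subtract $\eta w/\theta$.
- *Cycle.* If the walk of (T1) has ratio at most $-\kappa/\gamma$, send along it a flow of cost $\eta$.

All other steps will start from centered states. Hence $1/3\le x_a\le2U$ on live arcs, and $\rho(g)\le2m\|g\|_1$.

**Lemma 1.** *At a centered state there is a potential $y$, constant on clusters, such that $s=A^Ty$ satisfies $s_ax_a=1+O(\kappa)$ on live arcs. If pumps are used, $d^Ty=\theta$. For every $g$ of sum zero, $|y^Tg|\le2\rho(g)$ and $|y^Tg|\le2m\|g\|$.*

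*Proof.* No circulation has ratio below $-\kappa$. By duality there is $y$ with $|s_a-\ell_a|\le\kappa\ell_a$ on live arcs and $|s_a|\le\kappa m^{-40}$ on merged ones. Making $y$ constant on each cluster changes $s$ by much less than $\kappa/U$. If pumps are used, then $d^Ty=w^Ts=(1+O(\kappa))\theta$, and we rescale $y$. Finally, $|s_a|\le2\ell_a$ and $|s_a|\le4$ give the two inequalities. ∎

The potential $y$ is never computed.

– **Runs.** A *run* has a scale $\Delta$, a number $\delta=\Delta/m^{19}$, and a trial value $\lambda'$. At or before its start we fix one representative node in each cluster, and declare $k$ of them *terminals*.

Let $\hat\beta(\lambda')$ place each cluster sum of $\beta(\lambda')$ on its representative. Let $\tilde\beta(\lambda')$ keep only the terminal entries, rounded to multiples of $\Delta/m^{23}$, with one entry adjusted so that the sum is zero. Our choices will always ensure

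$$\|\tilde\beta(\lambda')-\hat\beta(\lambda')\|_1\le\delta/m^2,\qquad \|\hat\beta(\lambda')\|_1\le m^8\Delta.\tag{5}$$

The run alternates centering with *pushes*, numbered $0,1,\dots$. Let $L\le\Lambda$ be least with $r^L\ge k$. Before push $i$ we rebuild, from the top down, each level $j\le L$ such that $r^j$ divides $i$.

- At level $L$ we may choose a new $\lambda'$. We route $\tilde\beta=\tilde\beta(\lambda')$ and call the flow $F^L=R^L$. We let $c_L$ be $\delta$ plus its cost.
- At level $j<L$, let $J$ be the set of arcs *refreshed* (merged, or given a new stored value) since level $j+1$ was last rebuilt. We route the demand $A(F^{j+1}|_J)$ by a flow $R^j$. We set $F^j=F^{j+1}|_{E\setminus J}+R^j$, and let $c_j$ be $c_{j+1}$ plus the cost of $R^j$.

By induction, $AF^j=\tilde\beta$, and $\sum\ell_a|F^j_a|\le c_j$ at the time of the rebuild. The demand routed at level $j<L$ equals $\tilde\beta-A(F^{j+1}|_{E\setminus J})$, so

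$$c_L\le\delta+\gamma\rho(\tilde\beta),\qquad c_j\le(1+\gamma)c_{j+1}+\gamma\rho(\tilde\beta),\tag{6}$$

with $\rho$ taken at the respective rebuilds. The push is the step $tF^0$, where $t=\eta/c_0\le\eta/\delta$.

The *work* done in a workspace is the number of steps plus the sum of $k$ over the runs. The *yield* of a step $z$ is $\sum_{\rm live}\ell_az_a$.

**Lemma 2.** *A workspace, with the yields of its steps, can be maintained in $(m+\text{work})\,m^{o(1)}$ operations.*

*Proof.* Each level has its own copies of (T2) and (T3). They are updated only when that level is rebuilt, so $R^j$ lies on forests that stay fixed while it is in use. Note that $R^j_a$ contributes to a push exactly when $a$ has not been refreshed since $R^j$ was computed.

Using dynamic trees, keep on each forest edge the signed flow sent through it, and a *charge* that bounds the absolute flow. When a forest edge is deleted, pass both numbers to its arc. Floors and cycle steps are charged when they are taken. Pumps are charged through the sum of their absolute multipliers, with a heap of thresholds. The paths of $R^j$ are charged in advance, at the rebuild, with the multiplier $\eta r^j/c_j$. This suffices, because $R^j$ serves at most $r^j$ pushes and $c_0\ge c_j$.

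An arc has $O(\Lambda\gamma)$ charge counters. We refresh a live arc when $\ell_a$ times one of them reaches a small constant times $\eta/(\Lambda\gamma)$. We then evaluate $x_a$ and clear its counters. For a charge of level $j\ge1$ this is done before level $j-1$ is rebuilt. For level 0 it is done after the push. Thus $\tilde x$ has the required accuracy.

The signed contribution of $R^j$ is $R^j$ times the elapsed sum of the multipliers $t$. It is added to the forest when $R^j$ is discarded, and corrected separately on the arcs refreshed in the meantime.

The charges, weighted by length, total $O(\Lambda r\eta)$ per unit of work. So there are $m^{o(1)}$ refreshes per unit of work, apart from merges. Each refresh is reported once to each data structure, and belongs to $J$ in at most $r$ rebuilds of each level. Level $L$ costs $km^{o(1)}$ once in $r^L\ge k$ pushes. All routed demands are multiples of $\Delta/m^{23}$, and are polynomially bounded in this unit by (5) and (6). Yields are obtained from path sums and the recursion defining $F^j$. ∎

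## 5 Bounds

– **Gap bound.** For a reference value $\lambda^\circ$, the *gap* at a centered state is $G=y^T\beta(\lambda^\circ)$.

**Lemma 3.** *Suppose that $\|\beta(\lambda^\circ)\|\ge\Delta/m^9$ and $\|\hat\beta(\lambda^\circ)\|_1\le m^8\Delta$. Suppose also that no closed union of clusters has violation above $\Delta/m^{22}$ at $\lambda^\circ$. Then*

$$\delta\le G\le m^{28}\delta,\qquad \rho(\hat\beta(\lambda^\circ))\le3G.$$

*Proof.* Apply (3) with the clusters contracted. We obtain $z\ge0$ on the live arcs with $\|Az-\beta(\lambda^\circ)\|\le2\Delta/m^{22}$. Since $s_a\ge1/(3U)$, we have $s^Tz\ge\Delta/(7m^{18})$. Lemma 1 gives $|G-s^Tz|\le4\Delta/m^{21}$ and $G\le2m\|\beta(\lambda^\circ)\|$. The factor 2 in the last bound can be replaced by $1+o(1)$, because $\tilde x_a\ge1/2$ at a centered state.

To avoid carrying this constant, we assume from now on that the network has at most $0.9m$ nodes. This is achieved by attaching a strongly connected cubic network of size $O(m)$ with zero data. Then $G\le m\|\beta(\lambda^\circ)\|\le m^{28}\delta$, and $G\ge\delta$.

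To meet the demand $\hat\beta(\lambda^\circ)$, use $z$, at cost $(1+o(1))G$. Correct the error at cost at most $4\Delta/m^{21}$. Then move flow inside the clusters, at cost at most $m^{-39}(2\|z\|_1+m^8\Delta)=o(G)$. ∎

– **Progress bound.** We consider two situations.

- Without pumps, $\lambda'$ is fixed, and we put $\lambda^\circ=\lambda'$ and $y^\circ=0$.
- With pumps, we assume that $W^*\ge m^3\theta$ and that $S^*$ remains a union of clusters. We put $\lambda^\circ=\lambda^*$ and $y^\circ=(\theta/W^*)\mathbf 1_{S^*}$.

In both situations $s^\circ=A^Ty^\circ$ lies in $[0,m^{-3}]^E$ and vanishes on merged arcs. Moreover

$$(y-y^\circ)^T\beta(\lambda')=G.\tag{7}$$

With pumps, this holds for every $\lambda'$, because $d^Ty=d^Ty^\circ=\theta$. Define

$$\Psi=-\sum_a\ln x_a,\qquad \Phi=\Psi+s^{\circ T}x,$$

where $x_a$ is read as $2U$ on merged arcs. Merging does not increase either function.

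**Lemma 4.** *Consider an initial part of a run, in one of these situations, with $P$ pushes. Let $\mathcal E$ be the decrease of $\Phi$. If $\delta\le G\le m^{28}\delta$ at every push, the number of steps is at most $K(P+\mathcal E/\eta)$. Suppose that at every push we also have*

$$\rho(\tilde\beta)\le30\gamma\max\{G,G'\},\tag{8}$$

*where $G'$ is the gap at the last rebuild of level $L$. Then the number of steps is at most $K(k+\mathcal E/\eta)$.*

*Proof.* A step lowers $\Psi$ by its yield, up to $O(\eta^2)$. Now $s^\circ$ is orthogonal to circulations, and $s^{\circ T}w=\theta$ when pumps are used. So every centering step lowers $\Phi$ by at least $\eta\kappa/(2\gamma)$. By Lemma 1, (5) and (7), a push lowers $\Phi$ by $tG-O(\kappa\eta)$. Let $N$ be the number of centering steps. For an absolute constant $c$,

$$Y:=\mathcal E/\eta+c\kappa P\ \ge\ \kappa P+\kappa N/(2\gamma).\tag{9}$$

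Hence $P+N\le KY/2$, which proves the first claim.

An *epoch* of level $j$ lasts from one rebuild of that level to the next. It is *complete* if the next rebuild occurs within the part considered. We first show that the gap at the end of a complete epoch certifies a decrease of $\Phi$ over the whole epoch.

Let $x$ and $x'$ be the states at its two ends, and let $s$ be given by Lemma 1 at $x'$. If $|\xi-1|\le\epsilon<1$ and $u>0$, then $-\ln u\ge\xi(1-u)-\epsilon|\ln u|$. So every arc that is live at the end satisfies

$$\ln(x'_a/x_a)\ge s_a(x'_a-x_a)-O(\kappa)\,|\ln(x'_a/x_a)|.$$

On the other arcs $s_a=s^\circ_a=0$ and the logarithm is nonnegative. Each step changes the logarithms by $O(\eta)$ in total. Hence $\Phi$ decreases by at least $(s-s^\circ)^T(x'-x)$, less $O(\kappa\eta)$ per step.

Cycle steps and pumps contribute zero to this product, and a floor contributes at least $-\eta/m^3$. By (5) and (7), a push contributes $tG_{\rm end}-O(\eta/m)$, where $G_{\rm end}$ is the gap at $x'$. Sum over the complete epochs of one level, and use the estimates preceding (9) for the remaining steps. We get

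$$\sum_{\text{pushes in complete epochs}}t\,G_{\rm end}\ \le\ \mathcal E+O(\kappa\eta)(P+N)\ =\ O(\gamma\eta Y).\tag{10}$$

Call a complete epoch *steady* if its final gap is at least half its initial gap. Call a push *good* if all its $L+1$ epochs are steady. With $M=\lceil28\log_2m\rceil+1$, any $M$ consecutive complete epochs of one level include a steady one. So a steady epoch of level $j\ge1$ contains at least $r/(2M)$ steady epochs of level $j-1$. Since $r^L\le rk$, at least

$$(P-2Mrk)/(2M)^{L+1}$$

pushes are good.

By (6) and (8), $c_0$ is at most $\gamma^{O(\Lambda)}$ times the largest initial gap of the current epochs. Therefore a good push has $tG_{\rm end}\ge\eta\gamma^{-O(\Lambda)}$ at some level. Summing (10) over the levels gives

$$P\le2Mrk+K_0Y,$$

where $K_0=\gamma^{O(\Lambda)}$ does not depend on $\kappa$. Fix $\kappa=1/(2cK_0Mr)$. Then $c\kappa P\le k+Y/2$, so $Y\le2(k+\mathcal E/\eta)$. The second claim follows. ∎

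– **Cut bound.** We assume for now that no workspace takes more than $m^2$ steps. Under this assumption we shall bound the steps by $m^{1+o(1)}$, so the limit is never reached.

**Lemma 5.** *Let $S$ be closed, and let $x(S)$ be the sum of $x$ over the arcs entering $S$. While these arcs are live, a step increases $x(S)$ by at most*

$$0\ \text{(cycle)},\qquad \eta\ \text{(floor)},\qquad \eta\,w(S)/\theta\ \text{(pump)},\qquad \eta+t\,\beta(\lambda')(S)\ \text{(push)}.$$

*If all these amounts are at most $2m^6$, and no entering arc is merged because of its weight, then $S$ remains a union of clusters.*

*Proof.* No arc leaves $S$, so a cycle step or push $z$ adds $(Az)(S)$. The list follows, using (5). Under the last hypothesis, $x(S)\le m+2m^8<U/2$. ∎

## 6 Algorithms for optimal apportionment

Keep the clusters in a balanced tree ordered by the *ratios* $-b(C)/d(C)$, with partial sums. Clusters with $d(C)=0$ are kept in a second tree. In polylogarithmic time we can evaluate $\|\beta(\lambda)\|$, minimize it over a half-line, and find a cluster whose $|\beta(\lambda)(C)|$ is at least the average.

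Remove such clusters temporarily, until the others total at most $\Delta/m^{22}$. Call the removed set $\mathcal A(\lambda)$. Each of its members has $|\beta(\lambda)(C)|\ge\Delta/m^{23}$.

Algorithms 1 and 2 share a stopping rule. During a call, let $\Gamma$ be the total yield plus the number of merges. Let $\nu$ be a count of clusters, specified below, that includes all terminals. The call *gives up* as soon as

$$\text{work of the call}>K^3(\nu+1)+4K\,\Gamma/\eta.\tag{11}$$

The rule has two consequences. First, $\Psi$ falls by $O(m\log m)$ in the whole life of a workspace. So the numbers $\Gamma$ sum to at most $O(m\log m)+O(\eta^2)\cdot\text{work}$. Summing the bounds enforced by (11) gives

$$\text{total work}\le m^{o(1)}\Big(m+\sum_{\rm calls}(\nu+1)\Big).\tag{12}$$

Second, if $s^{\circ T}x\le\eta$ at the start of a call, then $\mathcal E\le\Gamma+\eta+O(\eta^2)\cdot\text{work}$. Such a call does not give up, provided that at all times

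$$\text{work}\le O(K^2\log m)\,\nu+2K\mathcal E/\eta.\tag{13}$$

**Algorithm 1** – This algorithm halves the imbalance at a fixed $\lambda$. Let $\Delta=\|\beta(\lambda)\|>0$. Perform one run without pumps, with $\lambda'=\lambda$, terminals $\mathcal A(\lambda)$ and $\nu=k$. Stop at the first centered state with $\|\beta(\lambda)\|\le\Delta/2$.

**Lemma 6.** *If Algorithm 1 gives up, some closed union of the clusters present at its start has violation above $\Delta/m^{22}$.*

*Proof.* Otherwise Lemma 3 applies at every push, and with (5) it gives $\rho(\tilde\beta)\le4G$. Lemma 4 then gives (13), with $s^\circ=0$. ∎

Repeated calls on a new workspace decide whether $\lambda$ is feasible. If one gives up, it is not. By Lemma 5, every violated closed set remains a union of clusters. So if the imbalance reaches zero, $\lambda$ is feasible. Each completed call joins two clusters, and a cluster is a terminal in $O(\log m)$ calls. By (12) and Lemma 2, the test takes $m^{1+o(1)}$ operations.

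We apply this test at $\lambda=0$. We apply it again with all arcs of positive weight merged, which decides whether any $\lambda$ is feasible. We may therefore assume $0<\lambda^*<\infty$.

**Algorithm 2** – This algorithm raises a lower bound $\lambda\le\lambda^*$, given a bound $\Omega\ge W^*$. Before the call, all arcs of weight above $\Omega$ are merged. Pumps are used with $\theta=\Omega/m^6$. Thus $|d(C)|\le m^7\theta$ for every cluster, and $\|d\|\le2m^7\theta$.

After centering, the call proceeds in *windows*. When a window opens, set

$$\Delta=\|\beta(\lambda)\|,\qquad I=[\lambda,\lambda+\Delta/\theta],$$

and fix the representatives. Let $\mathcal D$ be the set of *steep* clusters, those with $|d(C)|\ge\theta/m^{26}$. It is nonempty because $d^Ty=\theta$. It is kept sorted by ratio and is updated between windows. Let $\mu$ be the point of $I$ nearest to the median ratio in $\mathcal D$, and let $\mathcal A=\mathcal A(\mu)$. The window has up to two runs.

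*First run:* use the terminals $\mathcal A$ and $\lambda'=\mu$, for $\lceil4K|\mathcal D|\rceil$ pushes.

*Second run:* use the terminals $\mathcal A\cup\mathcal D$. At each rebuild of level $L$, choose $\lambda'\in I$ to minimize, within $\delta$, the optimal value for $\tilde\beta(\lambda')$ in the graph of (T3). Up to a rounding error $O(\gamma\delta/m^2)$, this value is a convex function of $\lambda'$. So ternary search needs $O(\log m)$ uses of (T4).

Condition (5) holds in both runs. We let $\nu$ count the distinct clusters that have belonged to $\mathcal A\cup\mathcal D$ during the call.

At every centered state compute the minimum $\Delta'$ of $\|\beta(\cdot)\|$ on $[\lambda,\infty)$, and the least minimizer $\lambda_0$. If $\Delta'\le\Delta/m^9$, close the window and set

$$\lambda:=\max\{\lambda,\ \lambda_0-2m\Delta'/\theta\}.$$

Stop if $\Delta'=0$, and otherwise open a new window.

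To justify this update, let $\lambda_y$ be the root of $y^T\beta(\cdot)$. Since $A^Ty\ge0$, we have $\lambda_y\le\lambda^*$. Lemma 1 gives $\theta|\lambda''-\lambda_y|\le2m\|\beta(\lambda'')\|$ for every $\lambda''$. So the new value is still at most $\lambda^*$, and

$$\lambda\text{ grows by at most }2m\Delta/\theta,\qquad \|\beta(\lambda)\|\le5m^8\Delta'\le\Delta/2\ \text{ afterwards}.\tag{14}$$

By convexity the update does not increase the imbalance. By (14) the next window cannot close before a merge.

Next we check that $S^*$ remains a union of clusters. At a push,

$$\theta(\lambda'-\lambda^*)\le y^T\beta(\lambda')\le3c_0 .$$

By (4) and Lemma 5, each step of Algorithm 2 adds at most $1+W^*/\theta\le2m^6$ to $x(S^*)$. Each step of Algorithm 1, called with $\lambda\le\lambda^*$, adds at most 1. So $S^*$ is never split, and (4) gives

$$(\lambda^*-\lambda)\,W^*\le\|\beta(\lambda)\|.\tag{15}$$

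In particular, imbalance zero means $\lambda=\lambda^*$.

**Lemma 7.** *Suppose that the earlier calls on the workspace were calls of Algorithm 1 with $\lambda\le\lambda^*$, or of Algorithm 2 with bounds at least $m^3\Omega$. If the present call gives up, then $W^*<\Omega/m^3$.*

*Proof.* Let $W^*\ge\Omega/m^3=m^3\theta$. At the start of the call, the estimates just made give

$$s^{\circ T}x=\frac{\theta}{W^*}\,x(S^*)\le\frac{\theta}{W^*}\Big(2m^2+\frac{m^2W^*}{m^3\theta}\Big)\le\frac3m\le\eta.$$

It remains to prove (13).

In each window $\lambda^*\in I$ by (15), so Lemma 3 applies at every push. Place the cluster sums of $d$ on the representatives. This demand is met at cost at most $2\theta$, by $w$ on the live arcs and by flow inside the clusters. Hence

$$\rho(\tilde\beta(\lambda'))\le4G+2\theta|\lambda'-\lambda^*|.\tag{16}$$

In the second run, comparison with $\lambda^*$ shows that the chosen $\lambda'$ has $\rho(\tilde\beta(\lambda'))\le5\gamma G'$ when it is chosen. At that moment

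$$\theta|\lambda'-\lambda^*|=|y^T\beta(\lambda')-G'|\le12\gamma G'.$$

With (16), this proves (8) throughout the second run.

Call a member of $\mathcal A\cup\mathcal D$ *large* if $|\beta(\lambda^*)(C)|\ge\Delta/m^{57}$. Let $h$ be the number of large members. There are two cases.

Suppose $\theta|\mu-\lambda^*|\le\Delta/m^{31}$. Then all members of $\mathcal A$ are large, and (16) gives (8) in the first run too. If the second run is reached, $2K|\mathcal D|$ is at most half the work of the first. Adding the two bounds of Lemma 4 shows that the work of the window is at most $O(K)h+2K\mathcal E/\eta$.

Suppose $\theta|\mu-\lambda^*|>\Delta/m^{31}$. At least half the ratios in $\mathcal D$ are no nearer to $\lambda^*$ than $\mu$ is, so their clusters are large. All members of $\mathcal A\setminus\mathcal D$ are large as well. Thus $|\mathcal A\cup\mathcal D|\le2h$. Apply the first claim of Lemma 4 to the first run, and the second claim to the second run. The work is at most $O(K^2)h+2K\mathcal E/\eta$.

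Every cluster present when a window opens has $|\beta(\lambda^*)(C)|\le m^8\Delta$, and $\Delta$ at least halves from window to window. So a cluster is large in $O(\log m)$ windows. Summing over the windows and the initial centering gives (13). ∎

**Algorithm 3** – This algorithm computes $\lambda^*$. Simply dividing $\Omega$ by $m^3$ after each failure would be too slow, since the same clusters could be terminals in many calls. We arrange instead that the imbalance halves after a bounded number of calls.

Let $\omega_1>\dots>\omega_J$ be the distinct positive weights, and let $\omega_{J+1}=0$. We use a *main* workspace and $O(\log m)$ further ones, called *scouts*. Start with $\lambda=0$ and $\Omega=m\omega_1$. In the main workspace, arcs of weight above $\Omega$ are always merged. We stop as soon as the main imbalance is zero. Until then we repeat the following *round*, in which $\Delta$ is the main imbalance at the start of the round.

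*First phase:* by bisection on $1,\dots,J+1$, find $p$ such that $p$ is *blocked* and $p+1$ is *free*. The index $J+1$ is free. An index $j$ with $\omega_j>\Omega/m^{60}$ is blocked; this includes $j=1$.

Any other index $j$, met at depth $i$ of the bisection, is tested on scout $i$. Merge there all arcs of weight above $\omega_j$, and repeat Algorithm 1 at $\lambda$. The index is free once the scout's imbalance is at most $\Delta/m^{23}$. It is blocked if a call gives up.

*Second phase:* set $\Omega:=\min\{\Omega,m^{60}\omega_p\}$. While $\Omega\ge\omega_p$, call Algorithm 2 on the main workspace, and divide $\Omega$ by $m^3$ when it gives up.

*Third phase:* if the main imbalance still exceeds $\Delta/2$, call Algorithm 1 once on the main workspace.

**Lemma 8.** *Algorithm 3 finds $\lambda^*$ in $m^{1+o(1)}$ operations.*

*Proof.* After a round we have $\Omega<\omega_p$, so all indices up to $p$ are blocked from then on. Hence the results of successive bisections never decrease. Neither do the indices met at a fixed depth. So a scout never needs an arc that it has merged because of its weight.

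*The bound $W^*\le\Omega$ is preserved.* The reset in the second phase changes $\Omega$ only if a scout gave up at $p$. Lemma 6 then gives a closed set of weight at most $m\omega_p$ with violation above $\Delta/m^{45}$. So $\lambda^*-\lambda\ge\Delta/(m^{46}\omega_p)$, and (15) gives $W^*\le m^{46}\omega_p$. The divisions by $m^3$ are justified by Lemma 7.

*Each round halves the main imbalance.* In the third phase all live arcs of the main workspace have weight at most $\omega_{p+1}$. Let $S$ be a violated closed union of its clusters. Its weight is positive, so $p<J$. It was also violated at all earlier values of $\lambda$. By Lemma 5 it is a union of clusters of the scout that found $p+1$ free. So its violation is at most $\Delta/m^{23}$, and by Lemma 6 the call does not give up.

A round makes at most 21 calls of Algorithm 2, and at most $J$ rounds make any. Every other round joins two main clusters. So there are $O(m)$ rounds. Each workspace has $O(m)$ calls and $O(m)$ distinct clusters. By (12) and Lemma 2, it remains to show that a cluster is counted in $\nu$ in only $O(\log^2m)$ calls.

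*Main clusters.* A cluster is steep in $O(1)$ calls, since this requires $\theta/m^{26}\le|d(C)|\le m^7\theta$. These calls divide its life into $O(1)$ stretches. Suppose that in one stretch it is a terminal of a run of scale $\Delta_1$. By (14), later updates of $\lambda$ in that stretch change $\beta(\lambda)(C)$ by at most $4\Delta_1/m^{25}$ in total. Hence $|\beta(\lambda)(C)|$ stays above $\Delta_1/(2m^{23})$. Since the imbalance halves in each round, the stretch ends within $O(\log m)$ rounds.

*Scout clusters.* We first claim that a scout's imbalance after a test is at most $m^{22}\Delta$. This is clear if the index was free. Otherwise take the set $S$ of Lemma 6. It has weight at most $\Omega/m^{59}$ and was violated at all earlier values of $\lambda$. So every earlier push in the main workspace had $\beta(\lambda')(S)\le\delta$, with the $\delta$ of its own run. By Lemma 5, $S$ is a union of main clusters. Its violation is therefore at most $\Delta$, and the claim follows from Lemma 6.

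Now let a scout cluster $C$ be a terminal in a round with initial imbalance $\Delta$. Then $|\beta(\lambda)(C)|\ge\Delta/m^{46}$. If $C$ is a terminal in a later test, then $|d(C)|\le\theta/m^{53}$ for every $\theta$ used in between. By (14), $\beta(\lambda)(C)$ has changed by at most $4\Delta/m^{52}$. By the claim, $C$ cannot survive a test once the main imbalance is below $\Delta/m^{69}$. So it is a terminal in $O(\log m)$ tests. Within one test it is a terminal in $O(\log m)$ calls. ∎

**Algorithm 4** – This algorithm recovers a flow for $\beta=\beta(\lambda^*)$, and then the seats.

*First phase:* repeat Algorithm 1 at $\lambda^*$ on a new workspace until the imbalance is zero. No call gives up. Let $\Delta_a$ be the scale of the call in which $a$ is merged, or zero if $a$ stays live. Put $f_a=\Delta_a/m^{14}$. We need two facts.

(i) *The demand $\beta-Af$ has a nonnegative flow.* Let $S$ be closed, and let $a$ be the first entering arc to be merged, if there is one. Up to that moment the multipliers $t$ sum to at most $m^{21}/\Delta_a$. Lemma 5 gives

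$$U/2\le2m^2+\beta(S)\,m^{21}/\Delta_a.$$

Hence $\beta(S)\ge\Delta_a/m^{13}\ge(Af)(S)$, and (3) applies.

(ii) *Let $a$ not be merged in the first call, and contract any arcs of scale above $\Delta_a$. Every nonnegative flow for $\beta$ in the resulting network carries at most $\Delta_a$ on $a$.* Indeed, the call that merges $a$ starts at a centered state of imbalance $\Delta_a$. If $a$ stays live, take the final state instead. All the contracted arcs are merged by then. By Lemma 1 the live arcs form an acyclic network on the clusters, so none carries more than the imbalance.

*Second phase:* start from $z=0$ in the original network. Let $\varepsilon$ be the $\ell_1$ norm of $\beta-A(f+z)$ in the current contracted network. While $\varepsilon>0$, proceed as follows. If some non-loop arc has $f_a\ge3m\varepsilon$, contract it. Otherwise perform a *stage*: change $z$ by at most $\varepsilon$ on each non-loop arc with $\Delta_a\ge\varepsilon/m^2$, keeping $z\ge0$, so that $\varepsilon$ is at least halved.

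Such a change exists. By (i) and path decomposition, the contracted problem has an exact solution $z'\ge0$ with $|z'_a-z_a|\le\varepsilon$. An arc with $\Delta_a<\varepsilon/m^2$ has never been changed, and it has $z'_a\le\Delta_a$ by (ii). Ignoring these arcs, and rounding the data to multiples of $\varepsilon/m^2$, leaves an error $O(\varepsilon/m)$. So one use of (T4) on the arcs of the stage finds the change. Every stage involves an arc, and an arc takes part in $O(\log m)$ stages.

When $\varepsilon=0$, send the remaining node discrepancies along the forest of contracted arcs. Consider an arc $a$ contracted when the error was $\varepsilon$. Each side of $a$ in its tree is a union of contracted nodes of that time. Later stages change each arc by at most $2\varepsilon$ in total. So the correction on $a$ is at most $\varepsilon+2m\varepsilon\le f_a$. The corrected $f+z$ is therefore nonnegative and meets $\beta$. With Lemma 8, this proves Theorem 2. ∎

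*Third phase:* Theorem 2 gives an optimal fractional solution $\bar x$ of the projection problem. For the integral problem we use the proximity argument of Cook et al. [5].

Let $x^*$ be an integral optimum. Write $x^*-\bar x=\sum\alpha_iC_i$ as a conformal sum of at most $m$ cycles with $\alpha_i>0$. The flow $x^*-\sum\lfloor\alpha_i\rfloor C_i$ is integral and lies between $\bar x$ and $x^*$ in each coordinate. So it is feasible and optimal, and it is within $m$ of $\bar x$ on every arc.

Restrict each arc to these $O(m)$ integers. Their errors form two monotone lists, which need not be written down. After subtracting $\lfloor\bar x\rfloor$, testing an error bound is a flow problem with polynomially bounded integer data, solved by (T4). Testing the weighted median of the medians of the lists discards a quarter of the remaining candidates, as in [9]. So $O(\log m)$ tests find an integral optimum.

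Finally, consider the size of the numbers. Stored lengths and step multipliers, the latter taken relative to $\Delta$ or $\theta$, may be rounded to $O(\log m)$ significant bits without affecting any estimate. Each $\theta$ is an input weight times a power of $m$. Each new $\lambda$ is formed from $\theta$ and from sums of input numbers by a bounded number of operations. Each stage adds $O(\log m)$ bits to a common denominator. So all numbers have polynomial size, and Theorem 1 is proved. ∎

## 7 Comparison with other methods

The table refers to a network with $n$ nodes and $m$ arcs. In its first row we use the $O(nm)$ maximum flow bound of Orlin [15].

| Method | Error | Operations | Strongly polynomial |
|---|---|---|---|
| Serafini and Simeone [17], Algorithm 3 | absolute | $O(nm^2)$ | yes |
| Serafini and Simeone [17], Algorithm 4 | relative | a number of maximum flows logarithmic in the data | no |
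| Bisection with [2] or [19] | weighted | almost or nearly linear, times a polynomial in the bit length | no |
| Theorem 1 | weighted | $m^{1+o(1)}$ | yes |

Problem (2) is a form of the maximum mean-weight cut problem, for which Radzik [16] proved that Newton's method takes $O(m)$ iterations. The case of unit weights was also studied by McCormick and Ervolina [13], and Iwano et al. [11] gave a weakly polynomial scaling algorithm for it. The parametric algorithm of Gallo, Grigoriadis and Tarjan [10] lets only the arcs at the source and the sink depend on the parameter, whereas here all arcs may do so. Dadush et al. [7] improve the strongly polynomial bound for a single maximum flow in structured networks.

Frank and Murota [8] compute decreasingly minimal integral flows in strongly polynomial time. Their objective, like the one used in [17] to single out one apportionment, refines the maximum error lexicographically. We do not claim the bound of Theorem 1 for these refinements.

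The gain is asymptotic, and the factor $m^{o(1)}$ is large. At the size of actual elections, the simple procedures of [17] remain preferable.
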